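# Measuring Non-Hierarchy in Multiscale Clusterings with $r$ Partitions at a Time: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiscale clustering is a sequence of $M$ partitions of $N$ elements that need not be nested. Schindler and Barahona showed that their Multiscale Clustering Filtration (MCF) detects conflicts which comparisons of consecutive partitions miss. We determine how far this separation extends when any $r\ge2$ partitions may be compared at once, up to relabelling of the elements. Such comparisons determine the distance to the nearest hierarchy, measured as the fraction of cluster assignments that must change, up to a worst-case factor of $\Theta(1+(\log M)/r^2)$. For the lower bound, fix $k\ge1$ and $\varepsilon>0$. For large $M,N$ and some $r$ of order $\sqrt{\min\{\log M,\log\log N\}}$, we construct two sequences whose corresponding $r$-term subsequences are all isomorphic. One is within distance $\varepsilon$ of a hierarchy and has average 0-conflict at most $\varepsilon$. The other has average 0-conflict at least $1-\varepsilon$, and some $k+1$ of its partitions have a $k$-conflict however one changes less than a fraction $1-\varepsilon$ of its assignments. For sufficiently small $\varepsilon$, this order of $r$ is optimal. The upper bounds rest on a linear removal lemma for hierarchies, which also gives a randomised constant-factor approximation algorithm for the nearest hierarchy.

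## 1 Introduction

Many clustering methods return one partition for each value of a scale parameter, and these partitions are often not nested. The usual way to quantify this is to compare the partitions in pairs, for example by conditional entropy or the adjusted Rand index. Schindler and Barahona (2023) instead study the whole sequence through the persistent homology of the *Multiscale Clustering Filtration* (MCF). They exhibit two sequences on three elements that have the same Sankey diagram, although only one has a 1-conflict.

Those two sequences differ in a single cluster assignment, and comparing two non-consecutive partitions tells them apart. Moreover, in the same authors' single-cell experiments, pairwise measures correlate strongly with the Hamming distance to a tree. It is therefore conceivable that all pairs, or all triples, detect any inconsistency that affects a substantial part of the data. We show that no bounded number of partitions suffices, and we find the number that does.

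### 1.1 Problem Definition

Let $X$ have $N\ge2$ elements, and let $\theta=(\theta_1,\dots,\theta_M)$ be a sequence of $M\ge2$ partitions of $X$. The indices $i\in[M]:=\{1,\dots,M\}$ are called *levels*. They stand for equally spaced scales, and partitions may repeat. We write $\theta_i(x)$ for the cluster of $x$ at level $i$, and $x\sim_i y$ if $\theta_i(x)=\theta_i(y)$.

The sequence is *hierarchical* if $\theta_i$ refines $\theta_j$ for all $i<j$. It is *coarse-graining* if the number of clusters $|\theta_i|$ is non-increasing. For $J\subseteq[M]$ we put $\theta_J:=(\theta_j)_{j\in J}$. The one-cluster partition is $\hat1$. Logarithms are to base 2, and homology is taken over any field.

**Definition 1 (Conflicts; Schindler and Barahona, 2023).** Let $K(\theta_J)$ be the simplicial complex of all non-empty subsets of clusters in $\theta_J$. The MCF is the filtration $K^j:=K(\theta_{[j]})$. The *average 0-conflict* is
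$$\bar c_0(\theta):=\frac1M\sum_{j=1}^M\Big(1-\frac{\beta_0(K^j)}{|\theta_j|}\Big).$$
For $k\ge1$, we say that $\theta_J$ *has a $k$-conflict* if $H_k(K(\theta_J))\ne0$.

We use two facts from Sections 2.4 and 3.1 of that paper. Hierarchical sequences have no $k$-conflicts for $k\ge1$. Also, $K(\theta_J)$ has the same homology as the nerve of the clusters of $\theta_J$, listed level by level, and this nerve has dimension $|J|-1$.

**Definition 2 (Distance to hierarchy).** For two sequences $\theta,\zeta$, let $W_i\subseteq X$ be a smallest set such that $\theta_i$ and $\zeta_i$ induce the same partition of $X\setminus W_i$. Put
$$d(\theta,\zeta):=\frac1{NM}\sum_i|W_i|.$$
Let $\delta(\theta)$ be the least distance from $\theta$ to a hierarchical sequence. For $k\ge1$, let $\delta_k(\theta)$ be the least distance to a sequence in which no $k+1$ partitions have a $k$-conflict.

Here $|W_i|$ is the standard partition distance (Gusfield, 2002), which counts the elements that must change cluster. By the first fact above, $\delta_k\le\delta\le1$.

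**Definition 3 (Equivalence to order $r$).** We write $\theta_J\cong\eta_J$ if one permutation of $X$ carries $\theta_j$ to $\eta_j$ for all $j\in J$. The sequences $\theta,\eta$ are *$r$-equivalent* if $\theta_J\cong\eta_J$ whenever $|J|\le r$. A *measure of order $r$* is a function that takes equal values on $r$-equivalent sequences.

**Remark 4.** The full $M\times M$ matrices of conditional entropies, variations of information and adjusted Rand indices have order 2. The joint entropies and MCF persistence diagrams of all $r$-term subsequences together have order $r$. The permutation must be allowed to depend on $J$, since otherwise the sequences would be isomorphic.

Our goal is to determine how well $\delta$ can be estimated by a measure of order $r$.

### 1.2 Contributions and Outline

Put $\Lambda:=\min\{\log M,\log\log N\}$. In Section 2 we construct the following examples.

**Theorem 5 (Lower bound).** *For every $k\ge1$ and $0<\gamma<1$ there is a constant $C$ with the following property. Whenever $r\ge2$ and $Cr^2\le\Lambda$, there are $r$-equivalent coarse-graining sequences $\theta,\eta$ of $M$ partitions of $N$ elements with*
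$$\delta_k(\theta)\ge1-\gamma,\qquad \bar c_0(\theta)\ge1-\gamma,\qquad \delta(\eta)\le\frac{Cr^2}{\Lambda},\qquad \bar c_0(\eta)\le\frac{Cr^2}{\Lambda}.$$

In Section 3 we show that this gap in $\delta$ cannot be improved.

**Theorem 6 (Upper bound).** *There is an absolute constant $C$ such that, for $r\ge2$, all $r$-equivalent sequences $\theta,\eta$ satisfy*

1. $\displaystyle\delta(\theta)\le C\Big(1+\frac{\log M}{r^2}\Big)\delta(\eta)$;
2. $\displaystyle\delta(\theta)\le C\Big(1+\frac{\log(\gamma^{-1}\log N)}{r^2}\Big)\delta(\eta)+\gamma$ *for every $0<\gamma<1$.*

**Corollary 7.**

1. *For $2\le r\le M$, the least $G$ such that $\delta(\theta)\le G\,\delta(\eta)$ for all $r$-equivalent sequences of length $M$, on any number of elements, is $\Theta(1+(\log M)/r^2)$.*
2. *Fix a sufficiently small $\varepsilon>0$. As $\Lambda\to\infty$, the largest $r$ for which some $r$-equivalent pair has $\delta(\theta)\ge1-\varepsilon$ and $\delta(\eta)\le\varepsilon$ is $\Theta(\sqrt\Lambda)$.*

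Pairwise measures thus lose a factor $\Theta(\log M)$, and order $\Theta(\sqrt{\log M})$ is necessary and sufficient for a constant factor. In Section 4 we show that the factor becomes $\Theta(M/r)$ if only consecutive partitions are compared.

### 1.3 Related Work

The closest results are the example above (Schindler and Barahona, 2023, Section 3.3) and its counterpart for conditional entropy (Schindler and Barahona, 2025). To our knowledge, neither a separation that survives the reassignment of a constant fraction of the data nor a converse bound was known.

MRtree (Peng et al., 2021) heuristically minimises a Hamming distance related to $\delta$, over trees built on the given clusters. Duin and Verzakov (2017) nest partitions by letting each cluster follow a prototype, as our repair procedure also does. Cohen-Addad et al. (2021) approximate the nearest hierarchy within a constant factor for a different cost, which counts disagreeing pairs of elements.

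We borrow several ideas from testing whether a list of numbers is sorted, which takes $\Theta(\log M)$ queries (Ergün et al., 2000; Fischer, 2004):

- Lower bounds there hide disorder at one depth of a binary tree and use that $r$ leaves branch at no more than $r-1$ depths (see Belovs, 2018).
- Ailon et al. (2007) estimate the distance to sortedness from windows with many violations.
- Pallavoor et al. (2017) replace the length of the list by its number of distinct values. Theorem 6(2) is an analogue.

For partitions, approximate containment of clusters is not transitive, and erased entries cannot simply be filled in. Section 3 overcomes these two obstacles.

The square root comes from the approximate degree of OR (Nisan and Szegedy, 1994). Proposition 12 adapts the dual polynomial of Špalek (2008), read as a pair of locally indistinguishable distributions (Bogdanov et al., 2016). Proposition 19 is a polynomial form of the search algorithm of Høyer et al. (2003). We prove the versions that we need.

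## 2 Sequences that Agree to Order $r$

### 2.1 Construction of the Switching Sequences

We identify the levels $1,\dots,2^n$ with the leaves of a complete binary tree, from left to right. Each internal node is an interval $I$ of levels, with left half $I^-$, right half $I^+$ and a depth in $[n]$.

**Definition 8 (Switching sequence).** Let $q\ge2$ and $A\subseteq[n]$. An element of $X_0$ is a vector with two coordinates $a_I,b_I\in[q]$ for each internal node $I$. Of these two, level $i$ *reads*

- both, if $i<\min I$;
- only $a_I$, if $i\in I^-$;
- only $a_I$, if $i\in I^+$ and the depth of $I$ is not in $A$;
- only $b_I$, if $i\in I^+$ and the depth of $I$ is in $A$;
- neither, if $i>\max I$.

The partition $\sigma^A_i$ groups the elements that agree on all coordinates read at level $i$.

**Example 9 (Running example).** For $n=1$ and $q=2$, the set $X_0$ is a $2\times2$ grid. The sequence $\sigma^\emptyset$ partitions it into rows twice. The sequence $\sigma^{\{1\}}$ uses rows and then columns, so its final complex is a 4-cycle and it has a 1-conflict. Neither level alone distinguishes the two sequences.

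**Proposition 10.**

1. *The number $|\sigma_i^A|$ is independent of $A$, non-increasing in $i$, and at least $2^n$.*
2. *The sequence $\sigma^\emptyset$ is hierarchical.*
3. *$\bar c_0(\sigma^A)\ge1-(3/4)^{|A|}$.*
4. *For each non-empty $J$ there is $D(J)\subseteq[n]$ with $|D(J)|\le|J|-1$ such that $\sigma^A_J\cong\sigma^{A'}_J$ whenever $A\cap D(J)=A'\cap D(J)$.*

*Proof.* 1) Level $i$ reads $n+2\,|\{I:i<\min I\}|$ coordinates.

2) If $A=\emptyset$, each coordinate is read on an initial segment of levels.

3) The components of $K^j$ are the classes of elements that agree on the coordinates read by every level $i\le j$. A coordinate is read at $j$ but missed at an earlier level exactly when it is $b_I$, with $j\in I^+$ and the depth of $I$ in $A$. For uniform $j$, the number $Z$ of these coordinates has law $\mathrm{Bin}(|A|,1/2)$. Hence $1-\bar c_0=\mathbb E\,q^{-Z}=((1+1/q)/2)^{|A|}$.

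4) Exactly $|J|-1$ nodes have both halves meeting $J$. Let $D(J)$ be the set of their depths. Swap $a_I$ and $b_I$ at every node $I$ whose depth lies in $A\triangle A'$ and whose right half meets $J$. The left half of such a node misses $J$, so this permutation carries $\sigma_J^A$ to $\sigma_J^{A'}$. ∎

### 2.2 Robustness of the Conflicts

A bounded number of switched depths already produces conflicts that can be removed only by rewriting almost the whole sequence. We use the box theorem of Erdős (1964): for $\alpha>0$ and $q\ge q_0(\alpha,k)$, every subset of $[q]^{k+1}$ of density at least $\alpha$ contains a product of $k+1$ two-element sets.

**Proposition 11.** *For every $k\ge1$ and $0<\gamma<1$ there are $s$ and $q$, independent of $n$, such that $\delta_k(\sigma^A)\ge1-\gamma$ whenever $|A|\ge s$.*

*Proof.* Call levels $i_0<\dots<i_k$ a *$k$-comb* if there are nodes $I_1,\dots,I_k$ with $i_0,\dots,i_{l-1}\in I_l^-$ and $i_l\in I_l^+$ for each $l$. Then $I_m\subseteq I_l^-$ for $m<l$. A 0-comb is a single level.

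Let $f(s,k)$ be the largest number of leaves of a complete binary tree of height $s$ that contain no $k$-comb. If such a set meets the right subtree, its part in the left subtree has no $(k-1)$-comb. So $f(s,k)\le f(s-1,k)+f(s-1,k-1)$. With $f(s,0)=0$ and $f(0,k)=1$ for $k\ge1$, this gives $f(s,k)\le\sum_{j<k}\binom sj$. Choose $s$ so that this sum is at most $\gamma2^{s-1}$. Put $\alpha:=\gamma\,2^{-s(k+1)-1}$ and take $q\ge q_0(\alpha,k)$.

Suppose that $d(\sigma^A,\zeta)<1-\gamma$. Then there are sets $G_i\subseteq X_0$, of mean density greater than $\gamma$, on which $\sigma_i^A$ and $\zeta_i$ agree.

Fix $s$ depths in $A$, and group together the levels whose paths from the root turn in the same direction at all other depths. Each group is the leaf set of a complete binary tree of height $s$ that branches only at depths in $A$. In some group the $G_i$ have mean density greater than $\gamma$.

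At least a fraction $\gamma/2$ of the elements then lie in more than $\gamma2^{s-1}$ of this group's sets $G_i$. Each such element lies in all the sets of some $k$-comb. The group has at most $2^{s(k+1)}$ combs, so for one of them $G:=G_{i_0}\cap\dots\cap G_{i_k}$ has density at least $\alpha$.

Put $u_0:=a_{I_1}$ and $u_l:=b_{I_l}$ for $l\ge1$. The nodes $I_l$ have depths in $A$. By Definition 8, level $i_l$ therefore reads $u_m$ if and only if $m=l$. Fix all other coordinates so that $G$ has density at least $\alpha$ in the remaining copy of $[q]^{k+1}$. The box theorem gives a product of two-element sets inside $G$.

On this product, $\zeta_{i_l}$ is the partition according to $u_l$. It thus has two distinct clusters meeting the product, and any choice of one of these for each $l$ has a common element. So the nerve of $\zeta_{i_0},\dots,\zeta_{i_k}$ contains the boundary of a $(k+1)$-dimensional cross-polytope. The nerve has dimension $k$, so this $k$-cycle does not bound. ∎

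### 2.3 Hiding the Switched Depths

We now mix switching sequences so that no small set of depths reveals which mixture was used.

**Proposition 12.** *Let $\kappa,d,n$ be positive integers with $2\kappa d^2\le n$. There are random subsets $A_0,A_1$ of $[n]$ such that*

1. *$A_0\cap D$ and $A_1\cap D$ have the same law whenever $|D|\le d$;*
2. *$\Pr(A_0\ne\emptyset)\le7\kappa d^2/n$ and $\Pr(|A_1|<\kappa/2)\le4/\kappa$;*
3. *all probabilities in both laws are rational, with a common denominator $R\le5n^{3n}$.*

*Proof.* See Appendix A.1. ∎

*Proof of Theorem 5.* Take $s,q$ from Proposition 11 with $\gamma/4$ in place of $\gamma$, and enlarge $s$ so that $(3/4)^s\le\gamma/4$. Fix an integer $\kappa\ge\max\{2s,16/\gamma\}$. Put $n:=\lfloor\Lambda/2\rfloor$ and $d:=r-1$. If $C$ is large, then $Cr^2\le\Lambda$ implies that $n$ is large and that $2\kappa d^2\le n$.

Let $\theta$ be the disjoint union of $R\Pr(A_1=A)$ copies of $\sigma^A$ for each $A$. Define $\eta$ in the same way from $A_0$. For $|J|\le r$, each value of $A\cap D(J)$ occurs equally often among the copies in $\theta$ and in $\eta$. Matching the copies and applying Proposition 10(4) gives $\theta_J\cong\eta_J$.

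These sequences have $2^n\le\sqrt M$ levels and $N_0\le5n^{3n}q^{2^{n+1}}$ elements. Since $2^n\le\sqrt{\log N}$, we have $N_0\le\sqrt N$ for large $C$. We pad both sequences in the same way:

- Take $\lfloor N/N_0\rfloor$ disjoint copies, and put any remaining elements into one further cluster.
- Repeat each partition $\lfloor M/2^n\rfloor$ times, and append copies of $\hat1$ to reach length $M$.

The padded sequences are $r$-equivalent and coarse-graining.

Replacing each $\sigma^A$ in $\eta$ by $\sigma^\emptyset$ makes $\eta$ hierarchical, so $\delta(\eta)\le7\kappa r^2/n$. All copies have equally many clusters at a given level, so $\bar c_0(\eta)$ obeys the same bound. For the same reason, Proposition 10 gives
$$\bar c_0(\theta)\ge(1-\gamma/4)^2(1-M^{-1/2})(1-2^{-n}),$$
where the last two factors account for the padding.

Finally, restricting $k+1$ partitions to a subset of the elements cannot create a $k$-conflict. Indeed, it passes to a subcomplex of a $k$-dimensional nerve. So we may apply Proposition 11 separately to each copy of $X_0$ and, for each $u$, to the subsequence of $u$-th repetitions. This gives
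$$\delta_k(\theta)\ge(1-\gamma/4)^2(1-M^{-1/2})(1-N^{-1/2}).$$
Both lower bounds exceed $1-\gamma$ when $C$ is large. ∎

## 3 Estimating the Distance to Hierarchy

We first reduce $\delta$ to a covering number. We then bound that number by pairwise statistics at different distances between levels, and combine these statistics by a polynomial of low degree.

We use the following one-sided maximal inequality. For $S\subseteq[M]$ and $t>0$,
$$\big|\{i\in[M]:\ |S\cap[i,j]|>t(j-i+1)\text{ for some integer }j\ge i\}\big|\le|S|/t. \tag{1}$$
To see this, take the least such $i$ with one of its intervals, and repeat beyond the end of that interval. The chosen intervals are disjoint and cover the set. The same bound holds for intervals extending to the left.

### 3.1 A Linear Removal Lemma

**Definition 13 (Splits and covers).** An *entry* is a pair $(x,i)\in X\times[M]$. A *split* is a set of four entries $\{x,y\}\times\{i,j\}$ with $i<j$, $x\sim_i y$ and $x\not\sim_j y$. A *cover* is a set of entries that meets every split. Let $\tau(\theta)$ be the least size of a cover.

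In Example 9, the sequence $\sigma^{\{1\}}$ has two disjoint splits, one for each row, and $\tau=NM\delta=2$. In general the entries outside a cover need not extend to a hierarchy, because a long chain of merges can force two separated elements together. Nevertheless, only a constant factor is lost.

**Proposition 14.** *Every sequence satisfies $\tau(\theta)\le NM\,\delta(\theta)\le12\,\tau(\theta)$.*

*Proof.* If $\zeta$ is hierarchical, the entries $(x,i)$ with $x\in W_i$ form a cover. This gives the first inequality.

For the second, let $E$ be a cover, and say that $x$ is *erased* at level $i$ if $(x,i)\in E$. Let $E^*\supseteq E$ consist of the entries $(x,i)$ such that $x$ is erased on more than $1/8$ of some interval $[i,j]$. By (1), $|E^*|\le8|E|$.

*The hierarchy.* We maintain a partition of $X$ into groups, each with a leader. Initially every element leads its own singleton. At step $j=1,\dots,M$, call a group *active* if its leader $z$ has $(z,j)\notin E^*$. Merge the active groups whose leaders share a cluster of $\theta_j$. In each merger, choose the new leader among the old ones with probability proportional to the sizes of their groups.

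Let $\zeta_j$ be the resulting partition, and let $\ell_j(x)$ be the leader of the group of $x$. The sequence $\zeta$ is hierarchical. The number of elements led by a given $z$ is a martingale, so
$$\mathbb E\,|\{x:\ell_j(x)=z\}|=1\quad\text{for all }z\text{ and }j. \tag{2}$$

Call $x$ *correct* at $j$ if its group is active at step $j$ and $x\sim_j\ell_{j-1}(x)$. The partitions $\theta_j$ and $\zeta_j$ agree on the correct elements. It remains to count the incorrect entries.

*A chain from $x$ to its leader.* Call two elements *linked* once there has been a level at which both are unerased and share a cluster. Equal elements also count as linked. Since $E$ is a cover, linked elements share a cluster at every later level at which both are unerased.

Fix $x$ and all random choices. We maintain a list that starts with $x$, ends with its current leader, and has consecutive members linked. Initially it is $(x,x)$, and repeated elements count as separate members. Step $j$ updates it as follows.

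- Simultaneously delete every interior member that is unerased at $j$ and whose two neighbours are unerased at $j$. Members that become adjacent are unerased and share a cluster of $\theta_j$, so they are linked.
- If the leader changes from $z$ to $z'$, append $z'$. The two are linked at level $j$. The member $z$ becomes interior, and $(z,j)\notin E^*$.

At the start of step $j$, let $a_j$ and $b_j$ count the interior members and the end members, respectively, that are erased at $j$. If $a_j=b_j=0$, then $x\sim_j\ell_{j-1}(x)$. Let $s_j$ count the interior members that survive the deletion. Each survivor is erased or has an erased neighbour, so $s_j\le3a_j+b_j$.

Consider a member $z$ that becomes interior at step $i$ and survives exactly $t$ later steps. It contributes to $a_j$ only for $i<j\le i+t$. If $t=0$, it contributes nothing. Otherwise $(z,i)\notin E^*$ shows that it contributes at most $(t+1)/8\le t/4$. Summing over members gives
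$$\sum_ja_j\le\frac14\sum_js_j\le\frac34\sum_ja_j+\frac14\sum_jb_j,$$
and hence $\sum_j a_j\le\sum_j b_j$.

So $x$ is incorrect at no more than $2\sum_jb_j+|\{j:(\ell_{j-1}(x),j)\in E^*\}|$ levels. We sum over $x$ and take expectations. By (2), each end of the lists contributes $|E|$ to the total of the $b_j$, and the last term contributes $|E^*|$. The expected number of incorrect entries is therefore at most $4|E|+8|E|$. ∎

**Remark 15.** The union of a maximal family of disjoint splits is a cover of size at most $4\tau(\theta)$. The proof thus gives a randomised polynomial-time algorithm that returns a hierarchy $\zeta$ with $\mathbb E\,d(\theta,\zeta)\le48\,\delta(\theta)$.

### 3.2 Pairwise Statistics across Levels

**Definition 16 (Leak profile).** A pair of levels $i<j$ is *leaky* for $x$ if $|\theta_i(x)\setminus\theta_j(x)|>|\theta_i(x)|/10$. A level is never leaky with itself. For $0\le h\le H:=\lceil\log M\rceil$, put
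$$v_h(x,i):=2^{-h-1}\,\big|\{j\in[M]:\ |j-i|\le2^h,\ \{i,j\}\text{ is leaky for }x\}\big|\in[0,1].$$

From now on, $\mathbb E$ denotes the average over all entries. We first show that a sequence close to a hierarchy has a small profile.

**Proposition 17.** *We have $\mathbb E\,v_h\le84\,\delta(\theta)$ for every $h$, and $\mathbb E\max_hv_h^2\le378\,\delta(\theta)$.*

*Proof.* Let $\zeta$ be a nearest hierarchy, with sets $W_i$ as in Definition 2. Let $F_i$ consist of those $x$ for which $W_i$ has density at least $1/21$ in one of the sets
$$\theta_i(x),\quad\{x\},\quad\zeta_1(x),\dots,\zeta_M(x).$$
The clusters of $\theta_i$ are disjoint. So are the maximal sets in any family of singletons and clusters of $\zeta$. Hence $|F_i|\le42|W_i|$.

Suppose that $i<j$ and $x\notin F_i\cup F_j$. Then $x\notin W_i\cup W_j$, and $\zeta_i(x)\subseteq\zeta_j(x)$ gives
$$\theta_i(x)\setminus\theta_j(x)\subseteq(\theta_i(x)\cap W_i)\cup(\zeta_i(x)\cap W_j).$$
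Also $\zeta_i(x)\setminus W_i\subseteq\theta_i(x)$, so $|\zeta_i(x)|\le\frac{21}{20}|\theta_i(x)|$. The union therefore has size at most $(\frac1{21}+\frac1{20})|\theta_i(x)|$, and the pair is not leaky.

So every leaky pair for $x$ meets $S_x:=\{i:x\in F_i\}$, where $\sum_x|S_x|\le42NM\delta(\theta)$. Counting leaky pairs gives $\sum_iv_h(x,i)\le2|S_x|$, which proves the first bound.

If $i\notin S_x$ and $v_h(x,i)>t$, then $S_x$ has density greater than $t/2$ in $[i,i+2^h]$ or in $[i-2^h,i]$. By (1), at most $4|S_x|/t$ levels have this property for some $h$. Therefore
$$\sum_i\max_hv_h(x,i)^2\le|S_x|+\int_0^12t\cdot\frac{4|S_x|}{t}\,dt=9|S_x|,$$
which proves the second bound. ∎

For the converse, fix an integer $0\le h_0\le H$ and put $B:=2^{h_0}$. Call an entry *good* if $v_h<1/16$ for all $h_0\le h\le H$. Let $\rho(\theta)$ be the fraction of entries that are not good.

**Proposition 18.** *If $h_0=0$, then $\delta(\theta)\le12\rho(\theta)$. For any $h_0$,*
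$$\delta(\theta)\le24\rho(\theta)+312\,B(\log N)/M.$$

*Proof.* Let $(x,i)$ be good, and let $D\ge B$ be an integer. Taking $h=\min\{\lceil\log D\rceil,H\}$ shows that
$$\text{fewer than }D/4\text{ levels within distance }D\text{ of }i\text{ are leaky with }i\text{ for }x. \tag{3}$$

Suppose that all four entries of $\{x,y\}\times\{i,j\}$ are good, $j-i\ge B$ and $x\sim_iy$. Apply (3) four times with $D=j-i$. Some $l\in[i,j]$ is then leaky with neither $i$ nor $j$, for both $x$ and $y$.

The clusters $\theta_l(x)$ and $\theta_l(y)$ each contain at least $9/10$ of $\theta_i(x)$, so they coincide. The same argument from $l$ to $j$ gives $x\sim_jy$.

If $h_0=0$, the entries that are not good thus form a cover, and Proposition 14 applies. For general $h_0$, the splits with $j-i<B$ are treated in Appendix A.2. ∎

### 3.3 An Optimal Measure of Order $r$

The maximum in Proposition 17 involves all levels at once. The next result replaces it by a polynomial.

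**Proposition 19.** *There is an absolute constant $C_0$ such that, for each $m\ge1$, some polynomial $P\colon[0,1]^m\to[0,1]$ of degree at most $C_0\sqrt m$ satisfies*
$$P(v)\le(200\max_hv_h)^2,\qquad\text{and}\qquad P(v)\ge1/9\ \text{ whenever }\max_hv_h\ge1/16.$$

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 6.* Let $Q$ be a polynomial of degree at most $r-1$. Then $\mathbb E\,Q(v_{h_0},\dots,v_H)$ is a measure of order $r$. Indeed, at level $i$ it expands into products of at most $r-1$ indicators that a pair $\{i,j\}$ is leaky. Each product involves a set $J$ of at most $r$ levels, and its sum over $x$ depends only on the isomorphism type of $\theta_J$.

Let $m:=H-h_0+1$. We claim that
$$\rho(\theta)\le O(1+m/r^2)\,\delta(\eta). \tag{4}$$

If $r-1<C_0$, use the measure $S:=\sum_{h\ge h_0}\mathbb E\,v_h$, which has order 2. Proposition 17 gives $\rho(\theta)\le16S(\theta)=16S(\eta)\le O(m)\,\delta(\eta)$. This is (4), because $r$ is bounded.

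Otherwise, put $g:=\lfloor(r-1)^2/C_0^2\rfloor=\Omega(r^2)$. Divide the $m$ variables into $\lceil m/g\rceil$ sets of size at most $g$. Apply Proposition 19 to each set, and let $S$ be the sum of the averages $\mathbb E\,P$. Then $S$ has order $r$, and
$$\rho(\theta)\le9S(\theta)=9S(\eta)\le9\,\lceil m/g\rceil\cdot200^2\cdot378\,\delta(\eta).$$
This proves (4).

Part 1 follows from (4) and Proposition 18 with $h_0=0$. It implies part 2 when $\gamma M<312\log N$. In the remaining case, take the largest $h_0$ with $312\cdot2^{h_0}\log N\le\gamma M$. Then $m\le\log(\gamma^{-1}\log N)+O(1)$, and part 2 follows from (4) and the second bound of Proposition 18. ∎

*Proof of Corollary 7.* 1) The upper bound is Theorem 6(1). For the lower bound, apply Theorem 5 with $k=1$, $\gamma=1/2$ and $N=2^M$. If its hypothesis fails, then $(\log M)/r^2$ is bounded, and $G\ge1$ suffices.

2) Theorem 5 with $k=1$ and $\gamma=\varepsilon$ allows $r=\lfloor\sqrt{\varepsilon\Lambda/C}\rfloor$. Conversely, both parts of Theorem 6, with $\gamma=1/4$, give $1/4\le O(1+\Lambda/r^2)\,\varepsilon$ for any such pair. For sufficiently small $\varepsilon$, this forces $r^2=O(\Lambda)$. ∎

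## 4 Discussion

### 4.1 Comparison to Rolling Windows

Schindler and Barahona (2023) evaluate pairwise baselines on consecutive partitions, and they apply the MCF to rolling windows of temporal data. Both lose much more than a general measure of the same order.

**Proposition 20.** *Let $2\le r\le M$. Consider the pairs of sequences of length $M$, on any number of elements, with $\theta_J\cong\eta_J$ for every interval $J$ of at most $r$ levels. The least $G$ such that $\delta(\theta)\le G\,\delta(\eta)$ for all these pairs is $\Theta(M/r)$.*

*Proof.* See Appendix A.3. ∎

Passing from consecutive pairs to all pairs thus improves the optimal factor from $\Theta(M)$ to $\Theta(\log M)$.

### 4.2 Comparison to the Sankey Diagram and the MCF

A Sankey diagram identifies clusters consistently across its layers, so it is not a measure of order 2. In fact it determines $\bar c_0$, because $\beta_0(K^j)$ counts the components of its first $j$ layers. Sequences with different values of $\bar c_0$, as in Theorem 5, must therefore have different Sankey diagrams.

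A variant hides the gap in $\delta$ from the Sankey diagram as well. In the padded sequences, replace the last repetition of each partition by $\hat1$. This preserves $r$-equivalence and changes $\delta$ and $\delta_k$ by at most $M^{-1/2}$. Every transition now repeats a partition or passes through $\hat1$, so the weighted Sankey diagrams are isomorphic. The two MCFs are also isomorphic, since both saturate at the first $\hat1$. This variant is not coarse-graining, and the statements about $\bar c_0$ no longer apply.

## 5 Conclusion and Future Work

The advantage of the MCF over pairwise comparisons extends much further than the known examples show. Its average 0-conflict can distinguish a nearly hierarchical sequence from one with robust $k$-conflicts, even when all measures up to some order proportional to $\sqrt\Lambda$ agree. For sequences that are sufficiently near and far from a hierarchy in this sense, the extension stops at that order. In particular, such examples require a number of elements that is doubly exponential in $r^2$.

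We have not optimised the constants, and those in Theorem 6 are too large for numerical use. We have also not determined the optimal factor for fixed $N$ when both distances tend to zero, because Theorem 6(2) has an additive term. A further question is whether the same law holds when distance is measured by disagreeing pairs of elements.

## Appendix A. Proofs of Theoretical Results

### A.1 Proofs for Section 2.3

*Proof of Proposition 12.* Put $p_0:=\lambda:=\kappa/n\le1/(2d^2)$, and $p_l:=l^2/d^2$ for $1\le l\le d$. Lagrange interpolation gives
$$Q(0)=\sum_{l=0}^dc_lQ(p_l),\qquad c_l:=\prod_{m\ne l}\frac{p_m}{p_m-p_l},$$
for every polynomial $Q$ of degree at most $d$. We have $c_0>0$. For $l\ge1$,
$$|c_l|=\frac{\lambda}{p_l-\lambda}\cdot\frac{2\,(d!)^2}{(d-l)!\,(d+l)!}\le\frac{4\lambda d^2}{l^2},$$
so $\sum_{l\ge1}|c_l|\le7\lambda d^2$.

Let $\mu_0$ put mass 1 at $0$ and mass $|c_l|$ at each $p_l$ with $c_l<0$. Let $\mu_1$ put mass $c_l$ at each $p_l$ with $c_l>0$. These measures have equal moments up to degree $d$. In particular, they have the same total mass $Z\in[1,5]$.

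To sample $A_e$, for $e\in\{0,1\}$, draw $p$ from $\mu_e/Z$ and include each member of $[n]$ independently with probability $p$. Given $p$, the probability of any value of $A_e\cap D$ is a polynomial of degree $|D|$ in $p$. This proves part 1.

Under $\mu_0/Z$, we have $p\ne0$ with probability at most $7\lambda d^2$. Under $\mu_1/Z$, we always have $p\ge\lambda$. So $|A_1|$ stochastically dominates a binomial variable with mean $\kappa$ and variance at most $\kappa$. Chebyshev's inequality completes part 2.

For part 3, the numbers $u_l:=nd^2p_l$ are integers in $[1,n^2]$. Put $V:=\prod_{l<m}|u_m-u_l|\le n^{d(d+1)}\le n^n$. Each $Vc_l$ is an integer, and so is $VZ$. Hence $R:=VZ(nd^2)^n\le5n^{3n}$ is a common denominator. ∎

### A.2 Proofs for Sections 3.2 and 3.3

*End of the proof of Proposition 18.* Divide the levels into consecutive blocks of length $B$, the last possibly shorter. Call a good entry $(x,i)$ in block $t$ *steady* if some good entry $(x,i')$ in block $t-2$ has $|\theta_{i'}(x)|\ge0.7\,|\theta_i(x)|$.

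We first show that the entries that are not steady form a cover. Splits with $j-i\ge B$ were treated in Section 3.2. So let $(x,i)$ be steady, let $(x,j)$ be good, and let $0<j-i<B$. Put $D:=i-i'>B$.

By (3), fewer than $D/4+D/4+(D+B)/4\le D$ levels of $[i',i]$ are leaky with one of $i',i,j$. Choose another level $l\in[i',i]$. Then
$$|\theta_i(x)\cap\theta_j(x)|\ge0.8\,|\theta_l(x)|\ge0.72\,|\theta_{i'}(x)|\ge0.504\,|\theta_i(x)|.$$
If the same holds for some $y\sim_ix$, then $\theta_j(x)$ and $\theta_j(y)$ intersect, so $x\sim_jy$. Hence no split consists of steady entries.

Now fix $x$. A good entry $(x,i)$ in block $t$ that is not steady is of one of three kinds.

- It has $t\le2$. There are at most $2B$ such entries.
- Block $t-2$ has no good entry for $x$. These entries are no more numerous than the entries of $x$ that are not good.
- Some good $(x,i')$ in block $t-2$ has $|\theta_i(x)|>|\theta_{i'}(x)|/0.7$. We then call $t$ a *growth block*.

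List the growth blocks in one residue class modulo 4, with witnesses $i'_1<i_1<i'_2<i_2<\cdots$. We have $i'_{u+1}-i_u>B$. By (3), some level between $i_u$ and $i'_{u+1}$ is leaky with neither, so
$$|\theta_{i'_{u+1}}(x)|\ge0.81\,|\theta_{i_u}(x)|>\frac{0.81}{0.7}\,|\theta_{i'_u}(x)|>2^{1/5}\,|\theta_{i'_u}(x)|.$$
Cluster sizes lie between 1 and $N$. So there are at most $4(1+5\log N)\le24\log N$ growth blocks in all.

The cover therefore has size at most $2\rho NM+26NB\log N$, and Proposition 14 gives the claim. ∎

*Proof of Proposition 19.* For $l,u\ge0$, define the polynomials
$$f_l(t):=\Pr\big(\mathrm{Bin}(1024(l+1),t)\ge32(l+1)\big),\qquad F_u:=f_0f_1\cdots f_u.$$
On $[0,1]$ we have $0\le F_{u+1}\le F_u\le1$, and $\deg F_u=O((u+1)^2)$.

For $t\ge1/16$, Hoeffding's inequality gives $1-f_l(t)\le e^{-2(l+1)}$, so $F_u(t)\ge1/2$. For $t\le1/200$, a union bound gives $f_l(t)\le(32et)^{32(l+1)}\le\min\{(87t)^2,1/18\}$, so $F_u(t)\le(87t)^218^{-u}$.

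Define polynomials in $v$ by
$$Q_0:=1,\qquad p_u:=Q_u\cdot\frac1m\sum_hF_u(v_h),\qquad Q_{u+1}:=(3-4p_u)^2Q_u.$$
On $[0,1]^m$ we have $0\le p_{u+1}\le p_u(3-4p_u)^2=1-(1-p_u)(1-4p_u)^2$. By induction, $0\le p_u\le1$ and $Q_u\le9^u$.

Let $U\ge0$ be least with $9^U\ge m$, and put
$$P:=1-\prod_{u=0}^U(1-p_u).$$
Then $P$ takes values in $[0,1]$. The recursion $\deg Q_{u+1}\le3\deg Q_u+2\deg F_u$ gives $\deg Q_u=O(3^u)$. Hence $\deg P=O(3^U)=O(\sqrt m)$.

Put $t:=\max_hv_h$. If $t\le1/200$, then $P\le\sum_up_u\le(87t)^2\sum_u2^{-u}\le(200t)^2$. For larger $t$, the same bound follows from $P\le1$.

Finally, let $t\ge1/16$. If $\sum_{u\le U}p_u\le1/8$, then
$$Q_U=9^U\prod_{u<U}\Big(1-\frac{4p_u}3\Big)^2\ge9^U\Big(1-\frac83\sum_{u<U}p_u\Big)\ge\frac23\,9^U.$$
This gives $p_U\ge Q_U/(2m)\ge1/3$, a contradiction. So $\sum_{u\le U}p_u>1/8$, and $P\ge1-e^{-1/8}>1/9$. ∎

### A.3 Proofs for Section 4.1

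*Proof of Proposition 20.* *Upper bound.* Let $W_i$ be the sets of Definition 2 for $\eta$ and a nearest hierarchy. Divide $[M]$ into blocks of length $b:=\lfloor r/2\rfloor$ and a shorter remainder. In each full block choose a *pivot* $p$ that minimises $|W_p|$. Then $\sum_p|W_p|\le NM\delta(\eta)/b$.

The pivots cut $[M]$ into closed intervals $J$ of at most $r$ levels, which overlap only at pivots. For each $J$, transport the sets $W_j$, $j\in J$, along $\eta_J\cong\theta_J$ to sets $W_j^J$. Outside these sets, $\theta_J$ agrees with a hierarchy.

Erase $(x,j)$ whenever $x\in W_j^J$. If $j$ is a pivot, erase all $M$ entries of $x$. Two elements that are unerased at levels $i<j$ are then unerased at every pivot. So $x\sim_iy$ propagates through the intervening intervals to $x\sim_jy$.

The erased entries thus form a cover of size at most $(2+2M/b)NM\delta(\eta)$. Proposition 14 gives $G=O(M/r)$.

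*Lower bound.* Let $T:=\lfloor M/r\rfloor$. If $T=1$, use $G\ge1$. Otherwise, take $T$ blocks of $r$ levels, followed by copies of $\hat1$, and $T-1$ disjoint copies of the grid in Example 9.

In $\theta$, copy $a$ is partitioned into rows on the first $a$ blocks and into columns on the others. In $\eta$, one copy alternates between rows and columns from block to block, and all other copies use rows throughout.

An interval of at most $r$ levels crosses at most one boundary between blocks. At that boundary exactly one copy switches in each sequence, so $\theta_J\cong\eta_J$. Changing the alternating copy shows that $\delta(\eta)\le1/(T-1)$.

Copy $a$ of $\theta$ contains at least $r\min\{a,T-a\}$ disjoint splits. Hence $\tau(\theta)\ge r(T^2-1)/4$. Since $NM\le4(T-1)(T+1)r$, we get $\delta(\theta)\ge1/16$ and $G\ge(T-1)/16$. ∎
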